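# The Limits of Multiple Data Sources in Difference-in-Differences Models with a Misclassified Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $K$ unlinked samples of one population, each misclassifying the treatment, reveal about the average treatment effect on the treated (ATT) under parallel trends. The exogeneity condition behind the bounds of Denteh and Kédagni makes the errors purely random when the sources share a population and differ in accuracy. We keep only its implication that each source multiplies all units' odds of error by a common factor, and we cap error probabilities at one half. Errors may then depend on outcomes and treatment gains. With distinct unknown multipliers, $m$ latent error types, and finitely supported outcomes with enough variation, the ATT is generically point identified if and only if $K\ge4m$. With unrestricted types, no number of sources rules out the difference-in-differences estimand of the most accurate source. With known multipliers, bounded outcome changes, and half of the population treated, we find the exact worst-case length of the identified set for every $K$. If the known multipliers can be chosen from an interval, the minimax error from $n$ observations has exact order $n^{-\omega/2}$, where $\omega<1$ is a ratio of elliptic integrals.

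**Keywords:** Difference-in-differences, misclassification, multiple data sources, partial identification, minimax lower bounds.

**JEL subject classification:** C14, C21, C23.

## 1. Introduction

A difference-in-differences (DID) analysis begins with a record of who was treated. Denteh and Kédagni (2022, revised version; henceforth DK) show that errors in this record can reverse the sign of the DID estimand even under parallel trends. One of their remedies is to compare data sources, such as a survey and an administrative file, that cover the same population with different accuracy. They obtain bounds on the ATT that require no knowledge of the misclassification rates.

In this paper, we ask how far that remedy can be taken. DK assume that the source is independent of potential outcomes and true treatment, given the misclassification indicator. We show that, for sources with a common population, this leaves no room for differential errors. The condition also implies that the odds of error are proportional across sources, and that implication alone does allow differential errors. We work with proportional odds and assume that no unit is misclassified with probability above one half.

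We make four contributions. First, we find how many sources turn bounds into a point when the rates are unknown. Suppose that units with the same outcomes and true treatment belong to $m$ error types. Then $4m$ sources of distinct accuracy generically identify the ATT when outcomes take at least $4m$ values. With finitely supported outcomes and a nonconstant outcome change, $4m-1$ sources generically do not. For errors driven by realized outcomes and true treatment, the threshold is therefore four sources.

Second, we establish the limits of this result. If the researcher allows even one more type than the population has, the identified set contains the DID estimand of the most accurate source, whatever the number of sources. If the number of types is right and all odds of error are at most a small $\bar r$, rejecting that estimand generically takes at least a constant times $\bar r^{-8m}$ observations, again for finitely supported outcomes.

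Third, we allow unrestricted types and suppose that the relative odds are known, together with a cap $\eta_s$ on error probabilities in source $s$. When outcome changes lie in $[-1,1]$ and half of the population is treated, the longest identified set has length exactly
$$\frac{16\rho}{(1+(-1)^K\rho)^2},\qquad \rho=\prod_{s=1}^K\frac{1-\sqrt{1-\eta_s}}{1+\sqrt{1-\eta_s}}.$$
Every source of distinct accuracy helps, even one that is worse than all the others.

Finally, we show that sampling error limits this gain. With bounded outcome changes and known odds multipliers in a fixed range, the minimax rate is a power of $n$ strictly slower than $n^{-1/2}$, however many sources are used. Order $\log n$ sources attain it.

Our work is closest to DK, who build on the mixture analysis of Henry, Kitamura and Salanié (2014), and to Mondal and Wang (2024), who bound choice probabilities using an instrument that shifts misreporting monotonically. Within DID, Negi and Negi (2025) obtain point identification from instruments and a parametric one-sided error model, and Augustin, Gutknecht and Liu (2025) study staggered designs. Mahajan (2006) and Lewbel (2007) use instruments for the true treatment under nondifferential errors. Egami and Shin (2026) and Chen, Rambachan and Tamer (2026) use several reports on each unit, whereas we observe one.

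We borrow several ideas. Proportional odds is the functional form of Rasch (1960), and extrapolation to zero misclassification underlies the method of Küchenhoff, Mwalili and Lesaffre (2006). The proof of Theorem 1 adapts the tangency arguments used for secant varieties (Chiantini and Ciliberto, 2002). Theorem 3 uses Chebyshev–Markov rational functions (Borwein, Erdélyi and Zhang, 1994) and the duality of optimal recovery (Donoho, 1994). Harmonic measure is known to govern noisy analytic continuation (Trefethen, 2020), and it appears in minimax rates for treatment effects without overlap (*Extrapolation beyond overlap*, 2026).

Section 2 sets out the model. Sections 3 and 4 treat unknown and known rates. Section 5 gives numerical values, and Section 6 concludes. Proofs are in the Appendix.

## 2. Analytical Framework

There are two periods, and treatment has no effect on the baseline outcome $Y_0$. As in DK,
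$$Y_1=Y_1(1)D^*+Y_1(0)(1-D^*),\qquad D=D^*(1-\varepsilon)+(1-D^*)\varepsilon, \tag{2.1}$$
where $D^*$ is the true treatment, $D$ is the recorded treatment, and $\varepsilon$ indicates an error. Outcomes are integrable and $0<\mathbb P(D^*=1)<1$. The target is $ATT=\mathbb E[Y_1(1)-Y_1(0)\mid D^*=1]$.

Write $Y=(Y_0,Y_1)$, $\Delta Y=Y_1-Y_0$, and $W=(Y_0,Y_1(0),Y_1(1),D^*)$. Each unit appears in one source $S\in\{1,\dots,K\}$, and the researcher observes $(Y,D,S)$. Source $s$ has misclassification rate $\lambda_s=\mathbb P(\varepsilon=1\mid S=s)$ and DID estimand
$$\theta_s=\mathbb E[\Delta Y\mid D=1,S=s]-\mathbb E[\Delta Y\mid D=0,S=s].$$
A latent variable $\xi\in[0,1]$ measures how prone a unit is to error.

**Assumption 1 (Parallel trends in the true treatment).** $\mathbb E[Y_1(0)-Y_0\mid D^*=1]=\mathbb E[Y_1(0)-Y_0\mid D^*=0]$.

**Assumption 2 (Common population).** $S$ is independent of $(W,\xi)$.

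**Assumption 3 (Proportional odds).** There are multipliers $r=(r_1,\dots,r_K)\in[0,1]^K$ such that
$$\mathbb P(\varepsilon=1\mid W,\xi,S=s)=\frac{r_s\xi}{1+r_s\xi}.$$

The dependence between $\xi$ and $W$ is unrestricted. False positives and false negatives may occur at different rates, and both may depend on the gain $Y_1(1)-Y_1(0)$. Error probabilities in source $s$ are at most $\eta_s=r_s/(1+r_s)\le1/2$, so deterministic errors are excluded.

The following lemma relates these conditions to DK's Assumption 7, which we read jointly over the two periods.

**Lemma 1.** *Suppose that $S$ is independent of $W$ given $\varepsilon$, and that $0<\lambda_s<1$ for all $s$.*

*(i) If $\mathbb P(\varepsilon=1\mid W,S)\le1/2$, then Assumption 3 holds with $\xi$ a function of $W$.*

*(ii) If $S$ is independent of $W$ and the $\lambda_s$ are not all equal, then $(\varepsilon,S)$ is independent of $W$.*

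*(iii) In case (ii), suppose also that Assumption 1 holds, $ATT\ne0$, and all $\lambda_s<1/2$. Then these conditions do not point identify the ATT, for any $K$.*

DK's relevance condition forces the $\lambda_s$ to differ. With a common population, their model therefore has symmetric and nondifferential errors. Assumption 3 removes this restriction.

Let $T=2D^*-1$, $X=2D-1$, and $f(u)=(1-u)/(1+u)$. Under Assumptions 1–3, the observed distributions are determined by the law of $Y$ and by
$$x_s(Y)\equiv\mathbb E[X\mid Y,S=s]=\mathbb E[Tf(r_s\xi)\mid Y], \tag{2.2}$$
while
$$ATT=\frac{2\,\mathrm{Cov}(T,\Delta Y)}{1-(\mathbb ET)^2}. \tag{2.3}$$

Any law of $(Y,D^*,\xi)$ with integrable outcomes and both treatment arms can be completed to satisfy Assumption 1. Set $Y_1(1)=Y_1$ for everyone, $Y_1(0)=Y_1$ for the untreated, and $Y_1(0)=Y_0+\mathbb E[\Delta Y\mid D^*=0]$ for the treated. We use this completion without further comment.

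The *identified set* consists of the ATTs of all models that satisfy the maintained assumptions and reproduce the observed distributions. Our lower bounds remain valid under any weaker assumptions.

## 3. Identification with Unknown Misclassification Rates

In this section, a competing model may have any multipliers in $[0,1]^K$.

### 3.1 The Number of Sources Needed

**Assumption 4 ($m$ error types).** Given $(Y,D^*)$, the variable $\xi$ takes at most $m$ values.

The values and their probabilities may vary freely with $(Y,D^*)$. The case $m=1$ says that $\xi$ is an arbitrary function of realized outcomes and true treatment.

Let $\sigma_j=1$ for $j\le m$ and $\sigma_j=-1$ for $m<j\le2m$. Given $Y=y$, the pair $(T,\xi)$ equals $(\sigma_j,a_j)$ with probability $p_j$. The parameter $\vartheta(y)=(p,a)$ lies in $\Theta$, the product of a simplex and $[0,1]^{2m}$, which has dimension $4m-1$. Null sets and "almost every" refer to Lebesgue measure on powers of $\Theta$.

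**Theorem 1.** *Suppose that Assumptions 1–4 hold and that the true multipliers are distinct and positive.*

*(i) If $K\ge4m$, there is a closed null set $\mathcal N\subset\Theta^{4m}$, depending only on $r$ and $m$, with the following property. The ATT is point identified whenever the support of $\vartheta(Y)$ contains $4m$ points that form a tuple outside $\mathcal N$.*

*(ii) Let $K<4m$. Fix a law of $Y$ with finite support $\{y_1,\dots,y_J\}$ and nonconstant $\Delta Y$. For almost every $(\vartheta(y_1),\dots,\vartheta(y_J))$, the identified set contains an interval of positive length.*

The vectors $(x_s(y))_{s\le4m}$ lie on a hypersurface whose shape determines the ratios of the multipliers. Variation in the error mechanism across outcomes traces out this hypersurface. Differential misclassification thus aids identification, while the purely random errors of Lemma 1(iii) fall in the exceptional set.

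### 3.2 What Additional Sources Cannot Do

Label the sources so that $r_1=\min_s r_s$, and let $\bar r=\max_s r_s$.

**Theorem 2.** *(i) Under Assumptions 1–3, for every model and every $K$, the identified set contains all values between the ATT and $\theta_1$. If the model has $m$ types, this remains true when Assumption 4 is imposed with $m+1$ types.*

*(ii) Suppose that Assumptions 1–4 hold and that $Y$ has finite support $\{y_1,\dots,y_J\}$. For almost every $(\vartheta(y_1),\dots,\vartheta(y_J))$, there is $c>0$ with the following property. For every $K$ and every $r$ with $\bar r\le c$, some $m$-type model has ATT equal to $\theta_1$, and every test between it and the true model based on $n\le c\,\bar r^{-8m}$ observations has error probabilities summing to at least $1/2$.*

By part (i), if the best source gives the wrong sign, no collection of other sources can refute it without a tight restriction on types. Part (ii) shows that such a restriction may need very large samples to be useful. A bias of order $\bar r$ exceeds sampling error once $n\gg\bar r^{-2}$. Even with one type, detecting it takes at least order $\bar r^{-8}$ observations.

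## 4. Bounding the Treatment Effect with Known Rates

We now drop Assumption 4. Knowing $r$ means knowing the odds ratios between sources and a cap on error probabilities. It requires no knowledge of which units are prone to error.

### 4.1 The Longest Identified Set

**Assumption 5 (Bounded changes and equal groups).** $|\Delta Y|\le1$ and $\mathbb P(D^*=1)=1/2$.

Equal group sizes give an exact constant. We relax this condition in Section 4.2. Define
$$\rho_s=\frac{\sqrt{1+r_s}-1}{\sqrt{1+r_s}+1},\qquad \rho=\prod_{s=1}^K\rho_s,\qquad b(r)=\frac{4\rho}{(1+(-1)^K\rho)^2}.$$
For weights $w$, let $\tau(w)=2\sum_s w_s\,\mathbb E[X\Delta Y\mid S=s]$.

**Theorem 3.** *Suppose that Assumptions 1–3 and 5 hold, and that the multipliers are known, distinct, and positive.*

*(i) There are weights $w$, depending only on $r$, such that $|ATT-\tau(w)|\le2b(r)$ in every model.*

*(ii) If $Y_0=0$, and $\Delta Y$ and $X$ are independent fair signs in every source, the identified set is exactly $[-2b(r),2b(r)]$. All its points are attained by models with a randomly assigned treatment and a common law of $\xi$.*

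The lower bound therefore survives randomization of the treatment and knowledge of every $\lambda_s$. The models in part (ii) also satisfy parallel trends in the recorded treatment and within each misclassification stratum, which are DK's Assumptions 1 and 9.

A validation study may report only the overall rates $\lambda_s$. These suffice for the same order of accuracy.

**Proposition 1.** *Suppose that Assumptions 1–3 and 5 hold and that the $\lambda_s$ are distinct and positive. With $w_s=\prod_{j\ne s}\lambda_j/(\lambda_j-\lambda_s)$,*
$$|ATT-\tau(w)|\le8(K+1)\prod_{s=1}^K r_s.$$

Since $b(r)\ge\rho\ge\prod_s(r_s/6)$, Theorem 3(ii) shows that this bound is optimal up to a factor depending only on $K$.

### 4.2 Estimation

Large weights amplify sampling error, so the geometric decline in Theorem 3 overstates what a finite sample can deliver. Fix $0<r_-<r_+\le1$ and $0<\underline p\le1/2$. Suppose that a source is available for every known multiplier in $[r_-,r_+]$. The researcher draws $n$ independent units and may choose each source after seeing the earlier draws.

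Let $\mathcal R_n$ be the minimax value of $\mathbb E|\widehat{ATT}-ATT|$. The infimum is over sampling rules and estimators. The supremum is over models satisfying Assumptions 1–3 with $|\Delta Y|\le1$ and $\underline p\le\mathbb P(D^*=1)\le1-\underline p$. Define
$$Q(t)=(1+t)(r_--t)(r_+-t),\qquad \omega=\frac{\int_{-1}^{0}Q(t)^{-1/2}\,dt}{\int_{-1}^{r_-}Q(t)^{-1/2}\,dt}\in(0,1).$$

**Theorem 4.** *There are $0<c<C<\infty$, depending only on $(r_-,r_+,\underline p)$, such that*
$$c\,n^{-\omega/2}\le\mathcal R_n\le C\,n^{-\omega/2}\qquad\text{for all }n\ge1.$$
*The rate is attained with equal samples from $O(\log n)$ sources chosen in advance. It cannot be attained with $o(\log n)$ sources chosen in advance.*

## 5. Numerical Illustration

Table 1 evaluates these formulas. Before any data are seen, the ATT lies in an interval of length 4.

**Table 1. Worst-Case Length of the Identified Set and the Minimax Exponent**

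| Caps $(\eta_1,\eta_2,\eta_3)$ | Source 1 | Sources 1–2 | Sources 1–3 | $\omega$ |
|---|---|---|---|---|
| 10%, 20%, 30% | 0.444 | 0.023 | 0.002 | 0.71 |
| 30%, 40%, 50% | 1.714 | 0.177 | 0.031 | 0.53 |

*Notes:* Lengths are $4b(r)$. The last column takes $[r_-,r_+]=[r_1,r_3]$.

In the first row, adding a less accurate source shortens the worst-case set by a factor of about 19. With unlimited sources in that range, the best attainable error is of order about $n^{-0.35}$.

## 6. Conclusion

Under proportional odds, the value of additional sources depends on what is known about their accuracy. If nothing is known, $4m$ sources generically identify the ATT with $m$ error types, but allowing one extra type brings back the estimand of the best source. If the multipliers are known, no restriction on types is needed, and we obtain the exact worst-case length and the exact estimation rate for bounded outcome changes. We have not shown that the sample size in Theorem 2(ii) is sufficient. Our positive results also require each source to scale the odds of both kinds of error by the same factor.

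## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $q_\ell$ be the density of $W$ given $\varepsilon=\ell$, with respect to a common measure. By Bayes' rule, the odds of error in source $s$ given $W$ are $\lambda_sq_1/((1-\lambda_s)q_0)$. Put $c=\max_s\lambda_s/(1-\lambda_s)$. Part (i) holds with $\xi=cq_1/q_0$ and $r_s=\lambda_s/(c(1-\lambda_s))$.

The density of $W$ in source $s$ is $q_0+\lambda_s(q_1-q_0)$. If it is the same for two different rates, then $q_1=q_0$, which gives (ii).

For (iii), take $0<t<\min_s\lambda_s$. Flip $D^*$ independently with probability $t$ and call the result the true treatment. Let source $s$ flip that variable independently with probability $(\lambda_s-t)/(1-2t)$. The combined flip has probability $\lambda_s$, so the data are unchanged, and all the conditions still hold. In (2.3), the numerator is multiplied by $1-2t$ and the denominator does not decrease. The ATT therefore changes. ∎

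### A.2 A Nondegeneracy Lemma

Let $\mathcal G$ be either the polynomials of degree less than $K$, or the span of the functions $a\mapsto f(r_sa)$ for $K$ distinct positive multipliers. Consider the linear equations
$$g(a_j)=\sigma_j\kappa,\qquad g'(a_j)=0,\qquad j=1,\dots,2m, \tag{A.1}$$
in $(g,\kappa)\in\mathcal G\times\mathbb R$.

**Lemma 2.** *For all $(a_1,\dots,a_{2m})$ outside a proper algebraic set, the following hold.*

*(a) If $K=4m-1$, then (A.1) has only the zero solution.*

*(b) If $K=4m$, the solutions form a line, and a nonzero solution has $g''(a_i)\ne0$ for every $i$.*

*Proof.* In case (b), append the equation $g''(a_i)=0$ for one $i$ at a time. Each claim follows from the nonsingularity of a square system. The determinants are rational in the nodes, so it suffices to find nodes at which they are nonzero.

For polynomials, take $a_1<\dots<a_{2m}$. By Rolle's theorem, $g'$ has $2m+2(m-1)=4m-2$ distinct zeros, and in case (b) one is double. In both cases $g'$ has more than $K-2$ zeros counted with multiplicity. Hence $g$ is constant, and $g=\kappa=-\kappa=0$.

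For the other space, $f(ra)=1+2\sum_{k\ge1}(-ra)^k$. By the Vandermonde determinant, $\mathcal G$ has a basis $g_k(a)=a^k+O(a^K)$ for $0\le k<K$. As $t\downarrow0$, $t^{-k}g_k(t\alpha)\to\alpha^k$ together with two derivatives. The systems are therefore nonsingular at $a_j=tj$ for small $t$. ∎

### A.3 Proof of Theorem 1

Write $F(a)=(f(r_sa))_{s\le K}$ and $P_j=\sigma_jF(a_j)$. Define
$$\phi_r(\vartheta)=\sum_jp_jP_j,\qquad \pi(\vartheta)=\sum_{j\le m}p_j.$$
Then $x(Y)=\phi_r(\vartheta(Y))$ and $\mathbb P(D^*=1\mid Y)=\pi(\vartheta(Y))$. Tildes denote a competing model.

At an interior $\vartheta$, the image of $d\phi_r$ is spanned by the $4m-1$ vectors $P_j-P_1$, $j\ge2$, and $F'(a_j)$. A vector $\nu$ is orthogonal to them exactly when $g=\nu\cdot F$ solves (A.1) for some $\kappa$. Call an interior $\vartheta$ *regular* if the relevant conclusion of Lemma 2 holds. At a regular point, these $4m-1$ vectors are independent.

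We use the following facts about semialgebraic sets (van den Dries, 1998, Chapters 4, 6 and 7). A subset of $\mathbb R^k$ with empty interior has dimension below $k$, and a set of dimension below $k$ is null. Projections and closures do not raise dimension. A set with fibers of dimension at most $d$ over a base of dimension $d'$ has dimension at most $d+d'$. A semialgebraic correspondence with nonempty values on an open set has a selection that is $C^2$ on some nonempty open subset.

**Part (i).** Discarding sources, we may assume $K=4m$. Let
$$B(\tilde r)=\{\vartheta\in\Theta:\phi_r(\vartheta)\in\phi_{\tilde r}(\Theta)\},$$
which is closed and semialgebraic.

*Step 1: If $B(\tilde r)$ has nonempty interior, then $\tilde r$ is a positive multiple of $r$.*

There is an open set of regular points carrying a $C^2$ map $\psi:\vartheta\mapsto\tilde\vartheta\in\Theta$ with $\phi_{\tilde r}\circ\psi=\phi_r$. Since $d\phi_r$ is injective, $d\psi$ is invertible. Hence $\tilde\vartheta$ is interior, and $d\phi_r$ and $d\phi_{\tilde r}$ have the same image.

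At a given point, let $\nu\neq0$ be normal to that image. The function $\nu\cdot\phi_r$ has a critical point there, with Hessian
$$\sum_jp_j\sigma_j\,\big(\nu\cdot F''(a_j)\big)\,(da_j)^2.$$
By Lemma 2(b), its kernel is $\{da=0\}$, of dimension $2m-1$. The Hessian of $\nu\cdot\phi_{\tilde r}$ at $\tilde\vartheta$ has the same form, so its kernel contains $\{d\tilde a=0\}$. Hessians at critical points correspond under $d\psi$. Thus $d\psi$ maps $\{da=0\}$ onto $\{d\tilde a=0\}$.

It follows that the affine spans of $\{P_j\}$ and $\{\tilde P_j\}$ have the same direction space $V$. Both contain $\phi_r(\vartheta)$, so they coincide. Throughout the open set, therefore,
$$\tilde F(\tilde a_1)=\sum_j\beta_jP_j,\qquad\sum_j\beta_j=1,$$
where the $\beta_j$ are differentiable because the $P_j$ are affinely independent. Differentiating gives
$$\tilde F'(\tilde a_1)\,d\tilde a_1\equiv\sum_j\beta_j\sigma_jF'(a_j)\,da_j\pmod V.$$
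The left side has rank at most one. The rank of the right side is the number of nonzero $\beta_j$. Hence $\tilde F(\tilde a_1)=\sigma_jF(a_j)$ for some $j$. Since $\tilde F\ge0$ and $F(a_j)>0$ coordinatewise, $\sigma_j=1$. As $f$ is injective, $\tilde r_s\tilde a_1=r_sa_j>0$ for all $s$, which proves the claim.

*Step 2: The multipliers are identified up to scale.*

Any competing model can be normalized to have $\max_s\tilde r_s=1$ by rescaling $\tilde\xi$. If $\tilde r=0$, replace it by $(1,\dots,1)$ and set $\tilde\xi=0$.

Consider the tuples $(\tilde r,\vartheta_1,\dots,\vartheta_{4m})$ in which $\tilde r$ is normalized and not proportional to $r$, and every $\vartheta_i\in B(\tilde r)$. By Step 1, this semialgebraic set has dimension at most
$$(4m-1)+4m(4m-2)=4m(4m-1)-1.$$
Let $\mathcal N$ be the closure of its projection to $\Theta^{4m}$. Then $\mathcal N$ is null.

If a competing model reproduces the data, then $\vartheta(Y)\in B(\tilde r)$ almost surely, so $B(\tilde r)$ contains the support of $\vartheta(Y)$. The hypothesis of part (i) then forces $\tilde r=cr$ for some $c>0$.

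*Step 3: The treatment probabilities are identified.*

Suppose $\phi_r(\vartheta)=\phi_{cr}(\tilde\vartheta)$. The rational function
$$h(u)=\sum_jp_j\sigma_jf(ua_j)-\sum_j\tilde p_j\sigma_jf(uc\tilde a_j)$$
vanishes at $r_1,\dots,r_{4m}$. Over the denominator $\prod_j(1+ua_j)(1+uc\tilde a_j)$, its numerator has degree at most the number of nonzero nodes $a_j,\tilde a_j$.

If $h\not\equiv0$, all $4m$ nodes are therefore positive, and the numerator is $C\prod_s(u-r_s)$ with $C\ne0$. Since $4m$ is even, $h(0)$ and $h(\infty)$ both have the sign of $C$. But $f(0)=-f(\infty)$ gives $h(0)=-h(\infty)$, a contradiction. Hence $0=h(0)=2(\pi(\vartheta)-\pi(\tilde\vartheta))$. The two models have the same law of $(Y,D^*)$, and so the same ATT.

**Part (ii).** Adding sources can only shrink the identified set, so assume $K=4m-1$. At a regular $\vartheta$, the map $d\phi_r$ is invertible. For $\tilde r$ near $r$, the implicit function theorem gives an interior $\tilde\vartheta(\tilde r)$ with $\phi_{\tilde r}(\tilde\vartheta(\tilde r))=\phi_r(\vartheta)$.

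Doing this at each $y_i$ gives a smooth family of models that reproduce the data. The gradient of their ATT at $\tilde r=r$ is rational in $(\vartheta(y_i))_i$. It suffices to show that it is nonzero at one regular tuple. It is then nonzero almost everywhere, and lowering a suitable multiplier traces out an interval.

Choose a regular $\vartheta^0$ with all $p_j=1/(2m)$ and $a_1<\dots<a_{2m}$. Write $d\pi=\nu\cdot d\phi_r$, where $\nu\ne0$. The gradient $\gamma$ of $\pi(\tilde\vartheta(\tilde r))$ has entries
$$\gamma_s=-\nu_s\frac{\partial\phi_{r,s}}{\partial r_s}=\frac{\nu_s}{m}\sum_j\frac{\sigma_ja_j}{(1+r_sa_j)^2}.$$
The sum is negative because $a/(1+r_sa)^2$ is strictly increasing on $[0,1]$. Thus $\gamma\ne0$.

Exchanging the two blocks of $\vartheta^0$ preserves regularity and sends $\phi_r$ to $-\phi_r$ and $\pi$ to $1-\pi$. This mirror image has gradient $-\gamma$. Use $\vartheta^0$ where $\Delta Y\ge\mathbb E\Delta Y$ and its mirror image elsewhere. Then $\pi\equiv1/2$, and by (2.3) the gradient of the ATT is $4\gamma\,\mathbb E|\Delta Y-\mathbb E\Delta Y|\ne0$. ∎

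### A.4 Proof of Theorem 2

**Part (i).** For $t\in[0,r_1]$, draw a binary $\varepsilon_t$ with odds $t\xi$ given $(W,\xi)$. Set
$$\tilde T=(1-2\varepsilon_t)T,\qquad\tilde\xi=\frac{(1-\varepsilon_t)\xi}{1+t\xi},\qquad\tilde r_s=r_s-t.$$
Generate records from $(\tilde T,\tilde\xi,\tilde r)$ as in Assumption 3. Given $(W,\xi)$, the record in source $s$ agrees with the original treatment with probability
$$\frac1{1+t\xi}\cdot\frac1{1+(r_s-t)\xi/(1+t\xi)}=\frac1{1+r_s\xi}.$$
The observed distributions are therefore unchanged. Both new treatment arms have positive probability. The new ATT is continuous in $t$, equals the original ATT at $t=0$, and equals $\theta_1$ at $t=r_1$. The construction adds at most one type, $\tilde\xi=0$.

**Part (ii).** Let $\mu_k(\vartheta)=\sum_jp_j\sigma_ja_j^k$. By the polynomial case of Lemma 2(a), $(\mu_0,\dots,\mu_{4m-2})$ is a local diffeomorphism at almost every $\vartheta$. Suppose that every $\vartheta(y_i)$ is such an interior point. Below, $\bar r$ is small and $C$ denotes constants independent of $K$ and $r$.

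Take the model of part (i) with $t=r_1$, and put $\tilde\mu_k(y)=\mathbb E[\tilde T\tilde\xi^k\mid Y=y]$. For $k\ge1$, this equals $\mathbb E[T\xi^k(1+r_1\xi)^{-k-1}\mid Y=y]$. Also $\tilde T\neq T$ with conditional probability at most $r_1$. Thus
$$|\tilde\mu_k(y)-\mu_k(\vartheta(y))|\le(k+2)r_1\qquad\text{for all }k\ge0.$$

The inverse function theorem gives $\hat\vartheta(y)\in\Theta$, within $Cr_1$ of $\vartheta(y)$, with $\mu_k(\hat\vartheta(y))=\tilde\mu_k(y)$ for $k\le4m-2$. For larger $k$, the difference is at most $C(k+2)r_1$.

The $m$-type model $(\hat\vartheta,\tilde r)$ has ATT equal to $\theta_1$, because it matches $\tilde\mu_0$. Expanding $f$ in (2.2),
$$|\phi_{\tilde r,s}(\hat\vartheta(y))-x_s(y)|\le C\sum_{k\ge4m-1}(k+2)\,r_1\bar r^{\,k}\le C\bar r^{\,4m}.$$
Both conditional means are bounded away from $\pm1$. The Kullback–Leibler divergence per observation is therefore at most $C\bar r^{\,8m}$ in every source. By Pinsker's inequality, the total variation distance between the samples is at most $1/2$ when $n\le c\,\bar r^{-8m}$. ∎

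### A.5 A Family of Randomized Designs

Let $\zeta$ be a nonzero signed measure on $[0,1]$ with total variation $\|\zeta\|\le1$, and let $t\in[-1,1]$. Draw $\xi$ from $|\zeta|/\|\zeta\|$, and draw a sign $U$ with $\mathbb E[U\mid\xi]=t\|\zeta\|\,(d\zeta/d|\zeta|)(\xi)$. Set $Y_0=0$, $Y_1(1)=U$, and $Y_1(0)=-U$. Let $T$ be an independent fair sign.

Assumptions 1 and 5 hold, and $\Delta Y=TU$. In a source with multiplier $r_s$, both $X$ and $\Delta Y$ are fair signs, so their joint law is determined by the mean of their product. We have
$$ATT=2t\,\zeta([0,1]),\qquad\mathbb E[X\Delta Y\mid S=s]=t\int f(r_sa)\,d\zeta(a). \tag{A.2}$$

### A.6 Proof of Theorem 3

Let $\mathcal V$ be the space of rational functions that are finite at infinity and have at most simple poles, located among the points $-1/r_s$. It has basis $1,f(r_1\cdot),\dots,f(r_K\cdot)$. The functional $\ell(R)=(R(0)+R(\infty))/2$ satisfies $\ell(1)=1$ and $\ell(f(r_s\cdot))=0$.

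Put $a=(1+z)^2/(4z)$ and
$$\mathcal B(z)=\prod_s\frac{z+\rho_s}{1+\rho_sz},\qquad M(a)=\tfrac12\big(\mathcal B(z)+\mathcal B(z)^{-1}\big).$$
Since $\mathcal B(1/z)=1/\mathcal B(z)$, $M$ is rational in $a$. Since $r_s=4\rho_s/(1-\rho_s)^2$, it belongs to $\mathcal V$. Moreover, $M(0)=(-1)^K$ and $M(\infty)=(\rho+1/\rho)/2$. Hence $\ell(M)=1/b$, where $b=b(r)$.

As $z$ traverses the upper unit semicircle, $a$ falls from 1 to 0 and $\arg\mathcal B$ rises from 0 to $K\pi$. Thus $|M|\le1$ on $[0,1]$, and there are points $0=a_0<\dots<a_K=1$ with $M(a_j)=(-1)^{K-j}$.

**Part (i).** Since $\ell(bM)=1$, we can write $bM=1-\sum_sw_sf(r_s\cdot)$. By (2.2) and (2.3),
$$|ATT-\tau(w)|=2b\,\big|\mathbb E[T\Delta Y\,M(\xi)]\big|\le2b.$$

**Part (ii).** The functions
$$L_j(a)=\prod_{i\ne j}\frac{a-a_i}{a_j-a_i}\,\prod_s\frac{1+r_sa_j}{1+r_sa}$$
form the interpolation basis of $\mathcal V$ at these points. Therefore $\ell(R)=\sum_jc_jR(a_j)$, where $c_j=\ell(L_j)$.

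The sign of $L_j(\infty)$ is $(-1)^{K-j}$. For $j\ge1$, $L_j(0)=0$. For $j=0$, $L_0(0)=1$ and $|L_0(\infty)|=(\prod_{i\ge1}a_i\prod_sr_s)^{-1}\ge1$. It follows that $(-1)^{K-j}c_j\ge0$ for all $j$, so $\sum_j|c_j|=\ell(M)=1/b$.

The measure $\zeta=b\sum_jc_j\delta_{a_j}$ has total variation 1 and mass $b$, and it integrates every $f(r_s\cdot)$ to zero. By (A.2), the models of Section A.5 generate the stated data and have $ATT=2tb$ for $t\in[-1,1]$. Part (i) excludes all other values. ∎

### A.7 Proof of Proposition 1

Let $q(z,a)=za/(1+za)$ and $\lambda(z)=\mathbb E\,q(z,\xi)$. These functions are analytic for $\operatorname{Re}z>-1$, and $\lambda(r_s)=\lambda_s$. For real $u\ge0$,
$$\lambda(z)-\lambda(u)=(z-u)\,\mathbb E\frac{\xi}{(1+u\xi)(1+z\xi)}. \tag{A.3}$$
The expectation has positive real part, so $z=u$ is the only zero, and it is simple.

Put $\Pi(z)=\prod_s\lambda_s/(\lambda_s-\lambda(z))$ and $c=K/(K+1)$. The only poles of $q(z,a)\lambda'(z)\Pi(z)/\lambda(z)$ are at the $r_s$, with residues $-w_sq(r_s,a)$. As $|z|\to\infty$ in $\operatorname{Re}z\ge-c$, $q$ stays bounded, while dominated convergence gives $z\lambda'(z)\to0$ and $\lambda(z)\to\mathbb P(\xi>0)>\max_s\lambda_s$. The residue theorem yields
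$$\Big|\sum_sw_sq(r_s,a)\Big|\le\frac1{2\pi}\int_{-\infty}^{\infty}\Big|q(z,a)\frac{\lambda'(z)}{\lambda(z)}\Pi(z)\Big|\,dt,\qquad z=-c+it.$$

On this line,
$$\operatorname{Re}\frac{c+it}{1+z\xi}=\frac{c(1-c\xi)+t^2\xi}{(1-c\xi)^2+t^2\xi^2}\ge c.$$
Since $|z-r_s|\ge|c+it|$, (A.3) gives $|\lambda(z)-\lambda_s|\ge c\lambda_s/r_s$. Hence $|\Pi|\le c^{-K}\prod_sr_s\le e\prod_sr_s$.

For fixed $z$, all values of $1/(1+z\xi)$ lie in one closed quadrant, so $\mathbb E|q(z,\xi)|\le\sqrt2\,|\lambda(z)|$. Also,
$$\int|\lambda'(z)|\,dt\le\mathbb E\int\frac{\xi\,dt}{(1-c\xi)^2+t^2\xi^2}\le\pi(K+1).$$
Combining these bounds and using $e/\sqrt2<2$, we obtain $\mathbb E|\sum_sw_sq(r_s,\xi)|\le2(K+1)\prod_sr_s$.

The $w_s$ are Lagrange weights and sum to one. Thus $ATT-\tau(w)=4\,\mathbb E[T\Delta Y\sum_sw_sq(r_s,\xi)]$, and the result follows. ∎

### A.8 Proof of Theorem 4

**Two analytic functions.** Let $I_0=[0,1]$ and $I_1=[-1/r_-,-1/r_+]$. Index the source with multiplier $u$ by $z=-1/u\in I_1$, so that
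$$f(ua)=k(z,a)\equiv\frac{z+a}{z-a}.$$

The Schwarz–Christoffel map $v(u)=\int_{-1}^uQ^{-1/2}$ sends the upper half-plane onto a rectangle $(0,A)\times(0,A')$. It sends $[-\infty,-1]$ to the left side, $[r_-,r_+]$ to the right side, and 0 to $\omega A$. Put $L=\pi A/A'$ and $\Phi(z)=\exp(\pi v(-1/z)/A')$.

By reflection, $\Phi$ is analytic on the Riemann sphere outside $I_0\cup I_1$ and satisfies $\Phi(\bar z)=\overline{\Phi(z)}$. We have $1<|\Phi|<e^L$ and $\Phi(\infty)=e^{\omega L}$. The modulus tends to 1 at $I_0$ and to $e^L$ at $I_1$.

Let $N$ be the least integer with $\Lambda\equiv e^{NL}\ge2\sqrt n$, so that $\Lambda\le2e^L\sqrt n$. Define
$$G=\tfrac12(\Phi^N+\Phi^{-N}),\qquad H=\tfrac12(\Phi^N/\Lambda+\Lambda/\Phi^N).$$
Both are bounded by $\Lambda$. The boundary values of $G$ on $I_0$ and of $H$ on $I_1$ lie in $[-1,1]$. By Schwarz reflection, $G$ extends analytically across $I_0$ and $H$ across $I_1$. Also $G(\infty)\ge\Lambda^\omega/2$ and $H(\infty)\ge\Lambda^{1-\omega}/2$.

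We use Cauchy's formula in the following form. If $\Psi$ is bounded and analytic on the sphere outside a compact interval $I$, and $\Psi(\bar z)=\overline{\Psi(z)}$, then
$$\Psi(z)=\Psi(\infty)+\frac1\pi\int_I\frac{\operatorname{Im}\Psi(t+i0)}{t-z}\,dt. \tag{A.4}$$

**Lower bound.** The function $\chi(z)=2/(1+\sqrt{1-1/z})$ is analytic outside $I_0$. It satisfies $\chi(\infty)=1$ and $|\chi(z)|\le2\min(1,\sqrt{|z|})$. Put $\Psi=\chi H/(3\Lambda)$, so that $\Lambda^{-\omega}/6\le\Psi(\infty)\le1/3$.

Let $\zeta$ have density $-\operatorname{Im}\Psi(a+i0)/(2\pi a)$ on $(0,1]$, plus an atom at zero chosen to make its total mass $\Psi(\infty)$. The density is at most $1/(3\pi\sqrt a)$ in absolute value. Hence $\|\zeta\|\le1/3+4/(3\pi)<1$. Since $k(z,a)=1+2a/(z-a)$, (A.4) gives
$$\Big|\int k(z,a)\,d\zeta(a)\Big|=|\Psi(z)|\le\frac2{3\Lambda}\le\frac1{3\sqrt n}\qquad\text{for }z\in I_1.$$

Take the models of Section A.5 with $t=\pm1$. Their ATTs are $\pm2\Psi(\infty)$. In any source, their Kullback–Leibler divergence is $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ for some $|\delta|\le1/(3\sqrt n)$.

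By the chain rule, the divergence between the samples is at most $4/9$ under any sampling rule. The total variation distance is therefore below $1/2$. Le Cam's two-point bound gives $\mathcal R_n\ge\Psi(\infty)\ge c\,n^{-\omega/2}$.

**Upper bound.** Since $|ATT|\le2$, we may assume that $n$ is large. Apply (A.4) to $G$ on $I_1$, and use $1/(t-a)=(1+k(t,a))/(2t)$. This gives
$$G(a)=C_0\Big(1-\int_{I_1}w(t)k(t,a)\,dt\Big),$$
where $C_0=(G(0)+G(\infty))/2\ge\Lambda^\omega/8$ and $w(t)=-\operatorname{Im}G(t+i0)/(2\pi tC_0)$. Thus $|w|\le2\Lambda^{1-\omega}$, and the term in parentheses is at most $8\Lambda^{-\omega}$ in absolute value for $a\in I_0$.

Let $P$ be the Chebyshev polynomial of degree $K$ for $I_1$, with zeros $t_s$ and associated Lagrange polynomials $\ell_s$. Then $|P|\le1$ on $I_1$ and $|P|\ge\varrho^K/2$ on $I_0$, for a fixed $\varrho>1$. For $t\in I_1$ and $a\in I_0$,
$$\Big|k(t,a)-\sum_s\ell_s(t)k(t_s,a)\Big|=\Big|\frac{2aP(t)}{(t-a)P(a)}\Big|\le4\varrho^{-K}.$$
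Take $K=\lceil\log n/\log\varrho\rceil$, $r_s=-1/t_s$, and $w_s=\int_{I_1}w\,\ell_s\,dt$. Then
$$\sup_{a\in[0,1]}\Big|1-\sum_sw_sf(r_sa)\Big|\le C\Lambda^{-\omega}. \tag{A.5}$$

By Gauss–Chebyshev quadrature, the $\ell_s$ are orthogonal with squared norm $1/K$ under the arcsine law on $I_1$. That law has a density bounded away from zero, so Bessel's inequality gives $K\sum_sw_s^2\le C\Lambda^{2-2\omega}$.

Draw $\lfloor n/K\rfloor$ units from each source. Estimate $\mathbb ET$ and $\mathbb E[T\Delta Y]$ by the $w_s$-weighted sums of the source averages of $X$ and $X\Delta Y$. By (A.5), the biases are $O(n^{-\omega/2})$. The variances are at most $(2K/n)\sum_sw_s^2=O(n^{-\omega})$. Estimate $\mathbb E\Delta Y$ by its sample mean.

Expression (2.3) is Lipschitz in these three moments on the box where $|\mathbb ET|\le1-2\underline p$ and the other two lie in $[-1,1]$. Projecting the estimates onto this box and substituting them in (2.3) gives the upper bound.

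**Number of sources.** With $K$ distinct multipliers chosen in advance, Theorem 3(ii) bounds the worst-case risk below by $2b(r)\ge2(r_-/6)^K$. This is $O(n^{-\omega/2})$ only if $K$ is at least a constant multiple of $\log n$. ∎
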